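# Beyond Degrees of Freedom: The Spectrum of Softmax Attention Does Not Determine the Feature Dimension of Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

When softmax attention is distilled into linear attention, the feature dimension can be selected from a spectrum, for example through the degrees of freedom of the attention kernel. Spectral quantities give a sufficient number of features. We ask *whether that number is also necessary, at least up to a polynomial*, and prove that it is not when feature coordinates may have either sign.

We construct heads with $n$ queries, head dimension $d\le\exp((\log n)^{1-c})$ and logits at most $1$, where $c>0$ is a constant. For these heads, $d$ features give positive attention weights, vanishing softmax loss and vanishing output error for every query. Yet their degrees of freedom are $n^{\Omega(1)}$ at every regularization level $\lambda\le1$, and the $L^2$ loss needs $\Omega(n)$ features to improve appreciably on a constant kernel.

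In large head dimension, we also construct two heads with bounded logits and exactly the same spectra. One needs $n^{o(1)}$ features and the other needs $\Omega(n)$.

Both results come from a Boolean function that is tightly sandwiched between polynomials of degree $D$ but has almost no Fourier mass below degree $D^{1+c}$. The results are unconditional and asymptotic, and they concern constructed heads.

## 1 Introduction

Linear attention replaces the exponential kernel of a Transformer by an inner product of $M$-dimensional features (Katharopoulos et al., 2020; Choromanski et al., 2021). Its cost per token is proportional to $M$ and does not grow with the context. Anyone who distills a pre-trained softmax head must therefore decide how large $M$ should be.

Nishikawa et al. (2025) proposed a spectral answer. Building on Bach (2017), they bounded the sufficient number of features by the *degrees of freedom* (DoF) of the attention kernel, and allocated dimensions to layers in proportion to it. They then trained the features with either an $L^2$ loss on the kernel or a softmax loss on the attention weights. Spectral decay also motivates other compression methods (Wang et al., 2020).

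For the $L^2$ loss, singular values describe the best possible approximation exactly. A distilled head, however, only has to reproduce attention weights and outputs. This leaves the converse open:

> *Does the spectrum of a head determine, even up to a polynomial, how many features are needed to distill it?*

There is a good reason to expect so. If two kernels are bounded, then closeness in $L^1$, which controls outputs, implies closeness in $L^2$. One might therefore expect spectral rules to fail only for sharply peaked heads, and to be repairable by normalizing the kernel or taking its entrywise square root.

We show that the answer is no, even for diffuse heads and after these repairs. The student kernel need not be bounded. It can take large values on so few pairs that no attention row is noticeably affected. A single use of this freedom gives a polynomial saving. We show how to use it recursively, so that the savings multiply in the exponent.

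Our contributions are as follows. Throughout, feature coordinates may have either sign.

- We construct heads of dimension $d$ that are distilled almost perfectly with $d$ features, although their DoF at every $\lambda\le1$ is at least $\exp((\log d)^{1+\Omega(1)})$. The same heads separate the *softmax loss from the $L^2$ loss* superpolynomially (Theorem 1).
- We construct, in large head dimension, two heads with *identical spectra* whose optimal feature dimensions are $n^{o(1)}$ and $\Omega(n)$. Hence no function of these spectra is polynomially accurate on all heads (Theorem 2).
- We prove the underlying separations between $L^1$ and $L^2$ approximation: a polynomial gap in degree for Boolean functions, and a quasi-polynomial gap in rank for sign matrices (Theorems 3 and 4).

**Other related works.** Sui et al. (2026) study the rank needed to approximate an attention matrix in maximum row-wise $\ell_1$ error, which is our output error. They bound it through the geometry of the logits and bracket it numerically for trained heads. Opazo (2026) proves exponential lower bounds for nonnegative kernel attention on a selection task. Our question is whether a large spectral dimension forces a large feature dimension.

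The closest mathematical result is due to Malykhin (2020). He shows that the first $n$ Walsh functions can be approximated in $L^p$, $p<2$, by a space of dimension $n^{1-\Omega(1)}$. This is a polynomial gap between $L^1$ and $L^2$, and it builds on the non-rigidity of Hadamard matrices (Alman and Williams, 2017). Alman and Williams also match 99% of a Hadamard matrix with rank $n^{o(1)}$, but without the $L^1$ control of the remaining entries that attention requires. We know of no earlier superpolynomial gap between $L^1$ and $L^2$ approximate rank for bounded matrices at constant error.

Several of our tools are standard. Sandwiching polynomials come from the study of bounded independence (Bazzi, 2009), and Gopalan et al. (2012) prove composition results for them. Our basic gate is a sum modulo $4$; Boppana et al. (2019) study modular sums under bounded independence. Interleaving error reduction with recursion is familiar from Høyer et al. (2003). The passage from degree to rank is block composition (Shi and Zhu, 2009; Sherstov, 2011).

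**Notations.** We write $[m]=\{1,\dots,m\}$ and $\delta_n=\exp(-(\log n)^{1/5})$. For a matrix $X$, we denote its singular values by $\sigma_i(X)$, its $i$-th row by $X_i$, and its entrywise power by $X^{\circ\alpha}$. Inequalities, exponentials and logarithms of matrices are entrywise, and a scalar added to a matrix is added to every entry. Expectations on $\{\pm1\}^N$ are uniform. The letter $c$ denotes a positive absolute constant that may differ between statements.

## 2 Linear Attention and Measures of its Error

**Softmax attention.** A *head* consists of queries $q_1,\dots,q_n$ and keys $k_1,\dots,k_L$ in $\mathbb R^d$. Its logits are $q_i^\top k_j/\sqrt d$. Its kernel matrix and attention matrix are
$$K_{ij}=\exp(q_i^\top k_j/\sqrt d),\qquad A_{ij}=\frac{K_{ij}}{\sum_{j'}K_{ij'}}.$$
Every query sees every key, as when the queries follow a common context. Given values $v_j$, the output for query $i$ is $\sum_jA_{ij}v_j$.

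**Linear attention.** A feature map $\Phi:\mathbb R^d\to\mathbb R^M$ defines $\widehat K_{ij}=\Phi(q_i)^\top\Phi(k_j)$. Dividing each row by its sum, assumed nonzero, gives $\widehat A$. Both matrices have rank at most $M$. We consider three measures of error.

- The *output error* of query $i$ is $\|A_i-\widehat A_i\|_1$. It equals the largest distance between the two outputs over all values with $\|v_j\|\le1$.
- The *softmax loss* of query $i$ is $\mathrm{KL}(A_i\|\widehat A_i)$, defined when $\widehat K>0$. This is the cross entropy minus its minimum possible value.
- The *$L^2$ loss* is $(nL)^{-1}\|K-\widehat K\|_F^2$.

**Degrees of freedom.** Let $\rho$ be the equal mixture of the empirical distributions of the queries and the keys. Let $\Sigma$ be the integral operator of $\exp(x^\top y/\sqrt d)$ on $L^2(\rho)$. The DoF at level $\lambda>0$ is
$$\mathcal N_\lambda=\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}.$$
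It is easy to inflate $\mathcal N_\lambda$ without changing $A$, by scaling the queries up and the keys down. Our lower bound on $\mathcal N_\lambda$ is not of this kind, because it holds for all vectors that produce the given logits.

## 3 Spectral Complexity versus Optimal Feature Dimension

### 3.1 Heads with Large Degrees of Freedom and Few Features

**Theorem 1.** *There is $c>0$ such that, for infinitely many $n$, there is a head with $n$ queries, $L=n^4$ keys, dimension $d\le\exp((\log n)^{1-c})$ and all logits at most $1$, for which the following three items hold.*

*(i) There is a linear feature map $\Phi$ with $M\le d$ such that $\widehat K>0$ and, for every $i\in[n]$,*
$$\mathrm{KL}(A_i\|\widehat A_i)\le\delta_n,\qquad\|A_i-\widehat A_i\|_1\le\delta_n.$$

*(ii) Fix $\alpha>0$. Every real matrix $X$ of rank $M$ satisfies*
$$\frac1{nL}\|K^{\circ\alpha}-X\|_F^2\ge\sinh^2(\alpha)\Big(1-\frac Mn\Big)-o(1),$$
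*while the constant matrix $\cosh\alpha$ attains error $\sinh^2(\alpha)+o(1)$.*

*(iii) For all queries and keys that produce these logits, and all $\lambda>0$,*
$$\mathcal N_\lambda\ge(1-o(1))\frac{n}{1+2\lambda\sqrt n}.$$

*The $o(1)$ terms depend only on $n$ and $\alpha$.*

The proof is in Appendix C. Item (ii) with $\alpha=1$ says that $o(n)$ features are asymptotically no better than one feature under the $L^2$ loss. By item (i), $n^{o(1)}$ features make the softmax loss vanish. Item (iii) gives $\mathcal N_\lambda\ge\sqrt n/4$ for $\lambda\le1$ and large $n$, which is superpolynomial in $d$.

Normalization does not close the gap. The matrix $LA$ has bounded entries and is obtained from $K$ by multiplying rows by factors of at least $1/e$. So the lower bound in (ii), multiplied by $e^{-2\alpha}$, also holds for $(LA)^{\circ\alpha}$.

The case $\alpha=1/2$ is of particular interest. If a rank-$k$ matrix approximates $A^{\circ1/2}$ in Frobenius norm, then by Cauchy–Schwarz its entrywise square, of rank at most $k^2$, approximates $A$ in average row-wise $\ell_1$ error. The spectrum of $A^{\circ1/2}$ thus gives a sufficient feature dimension for every head, however peaked. Theorem 1 shows that this bound is not polynomially tight either.

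### 3.2 Heads with Identical Spectra

Theorem 1 leaves open whether some other function of the spectrum could work. The next result excludes this.

**Theorem 2.** *There is $c>0$ such that, for infinitely many $n$, there are two heads with $2n$ queries, $2n^4$ keys, dimension $2n+2n^4$ and all logits within $o(1)$ of $\{\pm1\}$, for which the following three items hold.*

*(i) The two heads have exactly the same singular values of $K$, of $A$ and of $\Sigma$. In particular, their DoF agree at every $\lambda$.*

*(ii) For the first head, some feature map with $M\le\exp((\log n)^{1-c})$ has $\widehat K>0$, and has softmax loss and output error at most $\delta_n$ for every query.*

*(iii) For the second head, every feature map with $M\le cn$ has average output error at least $1/6$.*

The proof is in Appendix D. Consider any rule that sees only these three spectra and always returns enough features for output error below $1/6$. It must return more than $cn$ on the second head, and hence on the first, where $n^{o(1)}$ features already give vanishing error.

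In summary:

> - A large DoF does not certify that a head needs many features.
> - The $L^2$ loss can require superpolynomially more features than the softmax loss, even for a bounded kernel.
> - A rule that is polynomially accurate on all heads must use more than the spectra of $K$, $A$ and $\Sigma$.

## 4 Construction of the Heads

### 4.1 Low Sandwiching Degree without Low-Degree Fourier Mass

A *$(D,\eta)$-sandwich* of $h:\{\pm1\}^N\to\{\pm1\}$ is a pair of real polynomials $h^-,h^+$ of degree at most $D$ such that $h^-\le h\le h^+$ on the cube and $\mathbb E[h^+-h^-]\le\eta$. We write $\hat h(T)$, $T\subseteq[N]$, for the Fourier coefficients of $h$.

**Theorem 3.** *There is $c>0$ such that, for infinitely many $N$, there are a function $h:\{\pm1\}^N\to\{\pm1\}$, an integer $D\ge1$ and a number $D_*\in[N^cD,N]$ with the following properties. The function $h$ has a $(D,2^{-\sqrt N})$-sandwich, and*
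$$\sum_{|T|\le D_*}\hat h(T)^2\le2^{-\sqrt N}.$$

The proof, in Appendix A, has three steps.

**A constant gain.** Let $|x|$ be the number of entries $-1$ in $x\in\{\pm1\}^m$. The Fourier mass of $\mathrm i^{|x|}$ lies near degree $m/2$. The mass of its square root $e^{\mathrm i\pi|x|/4}$ lies near degree $m\sin^2(\pi/8)<0.15m$. Squaring an $L^2$ approximation of the square root gives an $L^1$ approximation of degree below $m/3$.

**Multiplying the gains.** We compose such gates in a tree of depth $\ell$ with $N$ leaves. The Fourier mass then lies around degree $2^{-\ell}N$, while the composed approximation has degree about $3^{-\ell}N$. The approximations have heavy tails, but they are substituted into multilinear polynomials on independent blocks, so first moments suffice.

**Controlling the errors.** A union bound would require every gate to have arity of order $\log N$, and the total gain would be only $N^{o(1)}$. We instead double the depth at each stage. At that stage we correct errors exactly up to a prescribed order, and bound the remainder by a nonnegative polynomial. Only a few levels need large gates, and the depth becomes $\Omega(\log N)$.

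A polynomial gap in degree is the largest possible kind. For a polynomial $p$ of degree $D$, Markov's inequality for polynomials gives $\|p-\mathrm T_\theta p\|_1\le D^2(1-\theta)\|p\|_1$, where $\mathrm T_\theta$ is the noise operator (see Eskenazis and Ivanisvili, 2020). So a Boolean function close to $p$ in $L^1$ has most of its Fourier mass below degree $O(D^2)$.

### 4.2 Almost Orthogonal Sign Matrices of Low Approximate Rank

Replacing each input bit of $h$ by an entry of a Hadamard-type matrix converts degree into the logarithm of rank.

**Theorem 4.** *There is $c>0$ such that the following holds for infinitely many powers of two $n$, with $L=n^4$. There are $S\in\{\pm1\}^{n\times L}$ and real matrices $S^-\le S\le S^+$, with $S^-$ and $S^+$ of rank at most $r\le\exp((\log n)^{1-c})$, such that*
$$\max_{i\in[n]}\frac1L\sum_{j=1}^L(S^+_{ij}-S^-_{ij})\le\delta_n^2,\qquad\frac1n\sum_{i=1}^n\Big(\frac{\sigma_i(S)}{\sqrt L}-1\Big)^2\le\delta_n^2.$$

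The proof is in Appendix B. The head in Theorem 1 has logit matrix $S^-$, and its student kernel is $\cosh(1)+\sinh(1)S^+$. The lower half of the sandwich keeps the head dimension small, and the upper half keeps the student's weights positive.

## 5 Conclusion

The degrees of freedom give a sufficient feature dimension for linear attention. We proved that neither they nor any other function of the kernel and attention spectra determine the necessary dimension up to a polynomial, when feature coordinates may have either sign. The cause is a quasi-polynomial gap between $L^1$ and $L^2$ low-rank approximation of bounded matrices. The same gap separates the softmax loss from the $L^2$ loss.

**Limitation and Future Work.** Our heads are constructed, the exponent $c$ is small, and the separation appears only at very large sizes. The results do not show that spectral rules perform poorly on trained models. They are also consistent with the optimality result of Bach (2017), which concerns $L^2$ approximation.

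In Theorem 1, a vanishing fraction of the logits may be very negative. This is unavoidable, since bounded logits give an $L^2$ approximation of rank $d^{O(1)}$ at any fixed accuracy by Taylor expansion.

Two questions remain open. Can feature maps with nonnegative coordinates also beat the spectrum superpolynomially on bounded kernels? Can the gap in Theorem 4 be larger than quasi-polynomial?

## References

- J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.
- N. Alon. Tools from higher algebra. In *Handbook of Combinatorics*, 1995.
- N. Alon, P. Frankl and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.
- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.
- L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.*, 2009.
- R. Boppana, J. Håstad, C. H. Lee and E. Viola. Bounded independence versus symmetric tests. *ACM Trans. Comput. Theory*, 2019.
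- K. Choromanski et al. Rethinking attention with Performers. *ICLR*, 2021.
- A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields*, 2020.
- P. Gopalan, R. Meka, O. Reingold, L. Trevisan and S. Vadhan. Better pseudorandom generators from milder pseudorandom restrictions. *FOCS*, 2012.
- P. Høyer, M. Mosca and R. de Wolf. Quantum search on bounded-error inputs. *ICALP*, 2003.
- A. Katharopoulos, A. Vyas, N. Pappas and F. Fleuret. Transformers are RNNs. *ICML*, 2020.
- Y. Malykhin. Matrix and tensor rigidity and $L_p$-approximation. arXiv:2010.14801, 2020.
- L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.*, 1960.
- N. Nishikawa, R. Higuchi and T. Suzuki. Degrees of freedom for linear attention: Distilling softmax attention with optimal feature efficiency. arXiv:2507.03340, 2025.
- V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427, 2026.
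- A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.
- Y. Shi and Y. Zhu. Quantum communication complexity of block-composed functions. *Quantum Inf. Comput.*, 2009.
- Y. Sui, J. Zhang and Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.
- S. Wang, B. Li, M. Khabsa, H. Fang and H. Ma. Linformer: Self-attention with linear complexity. arXiv:2006.04768, 2020.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

---

# Appendix

## A Proof of Theorem 3

We first fix the symbols used in the proof.

- Functions on a cube are identified with their multilinear extensions. A function is *balanced* if its mean is zero.
- For $W$ on $N$ bits and $g$ on $N'$ bits, $W\circ g=W(g(x^1),\dots,g(x^N))$ is a function on $N$ disjoint blocks of $N'$ bits.
- For $I\subseteq[N]$, $\mathbb E_IW$ is the average of $W$ over the coordinates in $I$, and $\partial_IW=\mathbb E_I[W\prod_{i\in I}z_i]$ is its mixed partial derivative. If $W\ge0$ on the cube, then $|\partial_IW|\le\mathbb E_IW$ there.
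- For odd $m=p+1$, the *gate* $g_m$ is
$$g_m(x_0,x)=x_0\operatorname{Re}\big((1+\mathrm i)\,\mathrm i^{|x|}\big),\qquad x_0\in\{\pm1\},\ x\in\{\pm1\}^p.$$

Each gate is $\pm1$-valued and balanced, and so is every composition of gates.

### A.1 Fourier mass of a tree of gates

**Lemma 5.** *Let $h=g_{m_1}\circ\dots\circ g_{m_\ell}$ with odd $m_i\ge5$, and let $N=\prod_im_i$. Then*
$$\sum_{|T|\le2^{-\ell}N/4}\hat h(T)^2\le e^{-m_1/16}.$$

*Proof.* We have $\mathrm i^{|x|}=\prod_{j=1}^p\big(\frac{1+\mathrm i}2+\frac{1-\mathrm i}2x_j\big)$. Since $p$ is even, each Fourier coefficient of this product is $2^{-p/2}$ times a power of $\mathrm i$. Hence $\hat g_m(T)=\pm2^{-p/2}$ if $0\in T$, and $\hat g_m(T)=0$ otherwise.

For a $\pm1$-valued $g$ and $\lambda>0$, put $\varphi_g(\lambda)=-\log\sum_T\hat g(T)^2e^{-\lambda|T|}$. Then
$$e^{-\varphi_{g_m}(\lambda)}=e^{-\lambda}\Big(\frac{1+e^{-\lambda}}2\Big)^{m-1}\le\Big(\frac{1+e^{-\lambda}}2\Big)^m\le e^{-m(1-e^{-\lambda})/2}.$$
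Since $1-e^{-\lambda}\ge\lambda/(1+\lambda)$, we obtain $1/\varphi_{g_m}(\lambda)\le(2/m)(1+1/\lambda)$.

If $g$ is balanced, the products $\prod_{i\in T}g(x^i)$ for different $T$ have disjoint Fourier supports. Therefore $\varphi_{g'\circ g}(\lambda)=\varphi_{g'}(\varphi_g(\lambda))$. Iterating gives
$$\frac1{\varphi_h(\lambda)}\le\sum_{i=1}^\ell\prod_{j\le i}\frac2{m_j}+\frac{2^\ell}{N\lambda}\le\frac4{m_1}+\frac{2^\ell}{N\lambda}.$$
For $\lambda=m_12^\ell/(4N)$, this yields $\varphi_h(\lambda)\ge m_1/8$. The mass in question is at most $\exp(\lambda2^{-\ell}N/4-\varphi_h(\lambda))\le e^{-m_1/16}$. ∎

### A.2 Sandwiching one gate

**Lemma 6.** *There is $c_0>0$ such that $g_m$ has an $(m/3,e^{-c_0m})$-sandwich for every sufficiently large odd $m$.*

*Proof.* Let $\omega=e^{\mathrm i\pi/4}$ and
$$u(x)=\omega^{|x|}=\prod_{j=1}^p\Big(\frac{1+\omega}2+\frac{1-\omega}2x_j\Big).$$
The Fourier mass of $u$ is distributed over degrees as $\mathrm{Bin}(p,\sin^2(\pi/8))$, and $\sin^2(\pi/8)<0.15$. Let $v$ be the part of $u$ of degree at most $0.16p$. Hoeffding's inequality gives $\mathbb E|u-v|^2\le e^{-c_1p}$ for a constant $c_1>0$.

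Put $\zeta=p^{-1}\sum_jx_j$. Choose a constant $\theta\in(0,1)$ so small that, for large $p$, every attainable value of $\zeta$ in $[-\theta,\theta]$ has probability at least $e^{-c_1p/2}$. The function $u-v$ depends only on $\zeta$. Hence, when $|\zeta|\le\theta$, we have $|u-v|\le e^{-c_1p/4}$ and $|u^2-v^2|\le3e^{-c_1p/4}$.

Let $k=\lfloor\kappa p\rfloor$ for a small constant $\kappa\in(0,0.005]$. Define the real polynomials
$$f=x_0\operatorname{Re}\big((1+\mathrm i)v^2\big),\qquad w=\sqrt2\,\Big(3e^{-c_1p/4}+(1+|v|^2)(\zeta/\theta)^{2k}\Big).$$
Considering $|\zeta|\le\theta$ and $|\zeta|>\theta$ separately, we get $|g_m-f|\le\sqrt2|u^2-v^2|\le w$ everywhere. Both polynomials have degree at most $m/3$ for large $m$.

It remains to bound $\mathbb Ew$. We use $1+|v|^2\le3+2|u-v|^2$, $|\zeta|\le1$ and $\mathbb E\zeta^{2k}\le(2k/p)^k$. These give
$$\mathbb E\big[(1+|v|^2)(\zeta/\theta)^{2k}\big]\le3(2\kappa/\theta^2)^k+2\theta^{-2k}e^{-c_1p}.$$
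For small enough $\kappa$, both terms are exponentially small in $p$. Thus $f\pm w$ is the required sandwich. ∎

### A.3 Composition with error correction

The next lemma is the main step. It remains useful when $N\eta$, which bounds the total error over the inner blocks, is much larger than $1$.

**Lemma 7.** *Let $g:\{\pm1\}^{N'}\to\{\pm1\}$ be balanced, with a $(D',\eta)$-sandwich. Let $W\ge0$ on $\{\pm1\}^N$ have degree at most $D$. Put*
$$B=\sum_{i\le D}\binom Ni,\qquad\tau_k=\sum_{i\ge k}\binom Ni(2\eta)^i.$$
*For all integers $1\le j\le J$, there is a polynomial $U\ge W\circ g$ such that*
$$\deg U\le(D+2J)D'+jN',\qquad\mathbb EU\le\Big(1+\tau_j\big((1+\eta)^N+B\tau_J\big)+B\tau_J\Big)\mathbb EW.$$

*Proof.* The midpoint of the sandwich has mean at most $\eta/2$ in absolute value. Let $f$ be the midpoint minus its mean, and let $w=(g^+-g^-+\eta)/2$. Then $f$ and $w$ have degree at most $D'$, and
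$$\mathbb Ef=0,\qquad|g-f|\le w,\qquad\mathbb Ew\le\eta.$$
Write $g_i,f_i,w_i$ for the values on block $i$, and $\mathbf g,\mathbf f$ for the vectors of these values. Put $\Delta_i=g_i-f_i$, $\Delta_I=\prod_{i\in I}\Delta_i$ and $w_I=\prod_{i\in I}w_i$.

The case $W=0$ is trivial, so we scale to $\mathbb EW=1$. Every Fourier coefficient of $W$ is then at most $1$ in absolute value, and so $W\le B$ on the cube.

*Step 1: a coarse majorant.* Let $V$ be a polynomial of degree at most $D$ in a subset of the $N$ coordinates, with $0\le V\le B$ on the cube and $\mathbb EV=1$. With $I$ and $R$ ranging over subsets of those coordinates, define
$$\mathcal U[V]=\sum_{|I|<J}(\mathbb E_IV)(\mathbf f)\,w_I+B\sum_{J\le|R|\le D+J}2^{|R|}w_R.$$
We claim that $\mathcal U[V]\ge V(\mathbf g)$. Expand each term of the first sum around $\mathbf g$:
$$(\mathbb E_IV)(\mathbf f)=\sum_{T\cap I=\emptyset}(-1)^{|T|}(\partial_T\mathbb E_IV)(\mathbf g)\,\Delta_T.$$
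Terms with $|T|>D$ vanish. Now group the terms by $R=I\cup T$.

If $|R|<J$, every splitting of $R$ into $I$ and $T$ occurs. The group then sums to
$$\mathbb E_{z_R}\Big[V(z_R,\mathbf g_{R^c})\prod_{i\in R}(w_i-z_i\Delta_i)\Big]\ge0,$$
where $z_R$ is uniform on $\{\pm1\}^R$. For $R=\emptyset$ this equals $V(\mathbf g)$.

Every other nonzero group has $J\le|R|\le D+J$. It consists of at most $2^{|R|}$ terms, each at most $Bw_R$ in absolute value. The second sum in $\mathcal U[V]$ compensates for these groups, which proves the claim.

By multilinearity, independence of the blocks and $\mathbb Ef=0$, the polynomial $(\mathbb E_IV)(\mathbf f)$ has mean $1$. It is also independent of $w_I$. Hence
$$\deg\mathcal U[V]\le(D+J)D',\qquad\mathbb E\,\mathcal U[V]\le(1+\eta)^N+B\tau_J.\tag{1}$$

*Step 2: exact correction below order $j$.* Let
$$P=\sum_{|I|<j}(\partial_IW)(\mathbf f)\,\Delta_I.$$
Each $\Delta_i$ has degree at most $N'$, so $\deg P\le DD'+jN'$. Since $f_i$ and $\Delta_i$ have mean zero, $\mathbb EP=1$.

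To bound the error of $P$, consider the polynomial in $t$
$$W(\mathbf f+t(\mathbf g-\mathbf f))=\sum_{|I|\le D}(\partial_IW)(\mathbf g)\,\Delta_I\,(t-1)^{|I|}.$$
We obtain $P$ by keeping the powers $t^0,\dots,t^{j-1}$ and setting $t=1$. Applied to $(t-1)^k$, this operation gives $1$ if $k=0$ and $0$ if $0<k<j$. For $k\ge j$ it gives a number of absolute value at most $2^k$. Using $|\partial_IW|\le\mathbb E_IW$, we get
$$|W(\mathbf g)-P|\le\sum_{j\le|I|\le D}2^{|I|}(\mathbb E_IW)(\mathbf g)\,w_I.\tag{2}$$

*Step 3: bounding the remainder.* Regard $\mathbb E_IW$ as a polynomial in the coordinates outside $I$. It satisfies the assumptions of Step 1. Define
$$U=P+\sum_{j\le|I|<J}2^{|I|}\,\mathcal U[\mathbb E_IW]\,w_I+B\sum_{J\le|I|\le D}2^{|I|}w_I.$$
Step 1 and (2) give $U\ge W(\mathbf g)$. The factors $\mathcal U[\mathbb E_IW]$ and $w_I$ depend on disjoint blocks. The bounds on $\deg U$ and $\mathbb EU$ now follow from (1). ∎

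### A.4 Doubling the depth

By Lemma 6, we can fix an odd $a_0\ge901$ such that $g_{a_0s}$ has an $(a_0s/3,2^{-s-1})$-sandwich for every odd $s\ge1$. For $t\ge0$, let $s_t$ be the least odd integer with $s_t\ge12\log_2a_t$. Define
$$a_{t+1}=s_ta_t^2,\qquad h_{0,s}=g_{a_0s},\qquad h_{t+1,s}=h_{t,s}\circ h_{t,s_t}.$$
Thus $h_{t,s}$ is a tree of gates of depth $2^t$ on $sa_t$ bits, and its top gate has arity $a_0s$.

Put $\gamma_t=\frac56(2/5)^{2^t}$, so that $\gamma_0=1/3$ and $\gamma_{t+1}=\frac65\gamma_t^2$. Since $a_{t+1}\ge a_t^2$, induction gives
$$a_t\ge100/\gamma_t^2,\qquad a_t\ge48\cdot2^t.\tag{3}$$

**Lemma 8.** *For every $t\ge0$ and every odd $s\ge1$, the function $h_{t,s}$ has a $\big(\gamma_tsa_t,\ (1-2^{-t-1})2^{-s}\big)$-sandwich.*

*Proof.* The case $t=0$ is the choice of $a_0$. Assume the statement for $t$ and all odd $s$. Write $a=a_t$, $\gamma=\gamma_t$, $N=sa$ and $N'=s_ta$.

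The inner function $g=h_{t,s_t}$ has a $(\gamma N',\eta)$-sandwich with $\eta=a^{-12}$. Let $h^\pm$ be the sandwich of $h_{t,s}$, and let $\varepsilon=\mathbb E[h^+-h^-]\le1$. We apply Lemma 7 to the nonnegative polynomials $W_+=1+h^+$ and $W_-=1-h^-$, with
$$D=\lfloor\gamma N\rfloor,\qquad j=s,\qquad J=\lceil\gamma N/20\rceil.$$
By (3), $\gamma N/20\ge s$, so $j\le J$. The resulting majorants $U_\pm$ satisfy
$$1-U_-\le h_{t+1,s}\le U_+-1.$$

*Degree.* By (3), the degree is at most
$$(1.1\gamma N+2)\gamma N'+sN'\le(1.1\gamma^2+2/a)NN'\le\gamma_{t+1}NN',$$
and $NN'=sa_{t+1}$.

*Error.* If $2\eta N\le k$, then $\tau_k\le\sum_{i\ge k}(2\eta N)^i/i!\le(2e\eta N/k)^k$. This applies to $k=j$ and to $k=J$. We also have $B\le(e/\gamma)^{\gamma N}$ and $1/\gamma\le\sqrt a/10$. Therefore
$$B\tau_J\le\big(40(e/\gamma)^{21}\eta\big)^{\gamma N/20}\le a^{-\gamma N/20}\le a^{-s}.$$
Since $(1+\eta)^N\le e^s$, we also get
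$$\tau_j\big((1+\eta)^N+B\tau_J\big)\le2(2e^2a^{-11})^s\le a^{-s}.$$
As $\mathbb EW_++\mathbb EW_-=2+\varepsilon$, the new sandwich has error
$$\mathbb EU_++\mathbb EU_--2\le(2+\varepsilon)(1+2a^{-s})-2\le\varepsilon+6a^{-s}.$$
Finally, $6a^{-s}\le(12/a)2^{-s}\le2^{-t-2}2^{-s}$ by (3). This completes the induction. ∎

*Proof of Theorem 3.* We first show that $\log a_t=O(2^t)$. The numbers $y_t=\log_2a_t\ge9$ satisfy
$$y_{t+1}\le2y_t+\log_2(14y_t)\le3y_t.$$
The second inequality gives $y_t\le3^ty_0$. Substituting this into the first gives
$$2^{-t}y_t\le y_0+\sum_{i\ge0}2^{-i-1}\log_2(14\cdot3^iy_0)<\infty.$$

Now take $h=h_{t,s}$ with $s=a_t$, which is odd. This tree has $N=a_t^2$ inputs and depth $\ell=2^t=\Omega(\log N)$. By Lemma 8, it has a $(D,2^{-\sqrt N})$-sandwich with $D=\lfloor\gamma_tN\rfloor\ge1$. By Lemma 5, its Fourier mass up to degree $D_*=2^{-\ell}N/4$ is at most $e^{-a_0\sqrt N/16}\le2^{-\sqrt N}$. Finally,
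$$D_*/D\ge\tfrac14(5/4)^\ell\ge N^c$$
for a constant $c>0$ and all large $t$. ∎

## B Proof of Theorem 4

Here and below we use the inequality of Mirsky (1960): $\sum_i(\sigma_i(X)-\sigma_i(Y))^2\le\|X-Y\|_F^2$.

Take $h,h^\pm,N,D,D_*,c$ from Theorem 3, with $N$ large. Put
$$\varepsilon=2^{-\sqrt N},\qquad b=2^N,\qquad n=2^{\lfloor ND_*/4\rfloor},\qquad L=n^4.$$
Then $3N\le\log_2n\le N^2$. In particular, $\varepsilon=o(\delta_n^2)$.

**The kernel.** Let $H$ be a $b\times b$ Hadamard matrix, and let
$$\Gamma=\begin{pmatrix}H&-H\\-H&H\end{pmatrix}.$$
The matrix $\Gamma$ has rank $b$ and zero row and column sums. As an integral operator for the uniform measure on $[2b]$, it has norm $b^{-1/2}$.

For $x,y\in[2b]^N$, let $z(x,y)=(\Gamma_{x_iy_i})_{i\in[N]}$. For each fixed $x$ and uniform $y$, the vector $z(x,y)$ is uniform on $\{\pm1\}^N$.

Let $h_{\mathrm{hi}}$ be the part of $h$ of degree greater than $D_*$, and let $\mathcal Z(x,y)=h_{\mathrm{hi}}(z(x,y))$. For every $x$, we have $\mathbb E_y\mathcal Z(x,y)^2\in[1-\varepsilon,1]$. Since $\mathbb Eh_{\mathrm{hi}}^2\le1$, we also have $\mathcal Z^2\le2^N$ everywhere.

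The operator with kernel $\prod_{i\in T}z_i(x,y)$ is a tensor product of norm $b^{-|T|/2}$. It acts on the space of functions that have mean zero in each coordinate of $T$ and are constant in the others, and it vanishes on the orthogonal complement. These spaces are orthogonal for different $T$.

Hence $\mathcal Z$ has operator norm at most $b^{-D_*/2}\le n^{-2}$. Its Hilbert–Schmidt norm is at most $1$, so the sum of the fourth powers of its singular values satisfies
$$\mathbb E_{x,x'}\big(\mathbb E_y\mathcal Z(x,y)\mathcal Z(x',y)\big)^2\le n^{-4}.\tag{4}$$

Draw $x^1,\dots,x^n,y^1,\dots,y^L$ independently and uniformly. Let $S$, $S^\pm$ and $Z$ be the matrices of values of $h$, $h^\pm$ and $h_{\mathrm{hi}}$ at $z(x^i,y^j)$. Then $S^-\le S\le S^+$.

**Rank.** A monomial of degree at most $D$ gives a matrix of rank at most $b^D$. So $S^\pm$ have rank at most $r=2^Nb^D$, and
$$\log_2r\le2ND\le9N^{-c}\log_2n\le9(\log_2n)^{1-c/2}.$$
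This is the claimed bound, with a smaller constant $c$.

**Row averages.** The function $h^+-h^-$ is nonnegative with mean at most $\varepsilon$. It is therefore bounded by $2^N\varepsilon$ and has variance at most $2^N\varepsilon^2$. By Chebyshev's inequality, all row averages of $S^+-S^-$ are at most $2\varepsilon$, except with probability at most $n2^N/L=o(1)$.

**Singular values.** Let $G=ZZ^\top/L$. Given the $x^i$, each entry of $G$ is an average of $L$ independent variables bounded by $2^N$. Using (4) for the off-diagonal entries,
$$\mathbb E\|G-I\|_F^2\le n\varepsilon^2+n^2\big(n^{-4}+4^N/L\big)\le2n\varepsilon^2.$$
Also, $\mathbb E\|S-Z\|_F^2\le\varepsilon nL$. By Markov's inequality, there is an outcome that satisfies the bound on row averages together with
$$\|G-I\|_F^2\le8n\varepsilon^2,\qquad\|S-Z\|_F^2\le4\varepsilon nL.$$
Since $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$, the first bound gives $\sum_i(\sigma_i(Z)/\sqrt L-1)^2\le8n\varepsilon^2$. Mirsky's inequality and the second bound then give
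$$\sum_i\big(\sigma_i(S)/\sqrt L-1\big)^2=O(\varepsilon n),$$
which is at most $\delta_n^2n$ for large $N$. ∎

## C Proof of Theorem 1

Take $S$, $S^\pm$ and $r$ from Theorem 4, and set
$$K=\exp(S^-),\qquad\widehat K=\cosh(1)+\sinh(1)S^+.$$
Factor $S^-_{ij}=u_i^\top v_j$ and $\widehat K_{ij}=\tilde u_i^\top\tilde v_j$ with vectors in $\mathbb R^{r+1}$. With $d=3(r+1)$, define
$$q_i=(\sqrt d\,u_i,\tilde u_i,0),\qquad k_j=(v_j,0,\tilde v_j),\qquad\Phi(x_1,x_2,x_3)=x_2+x_3.$$
This head has logits $S^-\le1$ and kernel matrix $K$, and the linear map $\Phi$ produces $\widehat K$. The bound on $d$ holds after decreasing $c$.

**Item (i).** Since $S$ is a sign matrix, $\exp(S)=\cosh(1)+\sinh(1)S$. Hence
$$0<K\le\exp(S)\le\widehat K,\qquad\widehat K-K\le e\,(S^+-S^-).$$
In each row, $\widehat K-K$ sums to at most $e\delta_n^2L$, and $K$ sums to at least $(e^{-1}-e\delta_n^2)L$. Together with $K\le\widehat K$, this gives $A\le(1+\xi)\widehat A$ with $\xi=O(\delta_n^2)$. Therefore
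$$\mathrm{KL}(A_i\|\widehat A_i)\le\log(1+\xi),\qquad\|A_i-\widehat A_i\|_1=2\sum_j(A_{ij}-\widehat A_{ij})_+\le2\xi.$$
Both are at most $\delta_n$ for large $n$.

**Item (ii).** Write
$$K^{\circ\alpha}=\cosh\alpha+\sinh(\alpha)S-E_\alpha,\qquad E_\alpha=\exp(\alpha S)-\exp(\alpha S^-).\tag{5}$$
We have $0\le E_\alpha\le e^\alpha$ and $E_\alpha\le\alpha e^\alpha(S-S^-)$. Multiplying these bounds gives $\|E_\alpha\|_F^2\le\alpha e^{2\alpha}\delta_n^2nL$. This proves the claim about the constant matrix.

If $X$ has rank $M$, then $X'=(X-\cosh\alpha)/\sinh\alpha$ has rank at most $M+1$. By Mirsky's inequality and Theorem 4,
$$\|S-X'\|_F\ge\Big(\sum_{i>M+1}\sigma_i(S)^2\Big)^{1/2}\ge\sqrt L\Big(\sqrt{(n-M-1)_+}-\delta_n\sqrt n\Big).$$
Combining this with (5) gives the lower bound.

**Item (iii).** The nonzero eigenvalues of $\Sigma$ are those of the kernel Gram matrix of all $n+L$ tokens, after each row and column is multiplied by the square root of its token's weight. The weights are $1/(2n)$ for queries and $1/(2L)$ for keys. This positive semidefinite matrix contains $K/(2\sqrt{nL})$ as a submatrix, so its $i$-th eigenvalue is at least $\sigma_i(K)/(2\sqrt{nL})$.

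By (5), Theorem 4 and Mirsky's inequality,
$$\frac1n\sum_{i=1}^n\Big(\frac{\sigma_i(K-\cosh1)}{\sqrt L}-\sinh1\Big)^2=O(\delta_n^2).$$
Since $\sinh1>1$, all but $o(n)$ of these singular values exceed $\sqrt L$. A rank-one perturbation changes this count by at most one. So $\Sigma$ has $(1-o(1))n$ eigenvalues of size at least $1/(2\sqrt n)$. Each contributes at least $1/(1+2\lambda\sqrt n)$ to $\mathcal N_\lambda$. ∎

## D Proof of Theorem 2

Take $S$, $S^\pm$ and $r$ from Theorem 4. We first construct a matrix that has the singular values of $S$ and is entrywise close to a random sign matrix.

**Lemma 9.** *There is a constant $\beta>0$ such that, for large $n$, there is $Y\in\mathbb R^{n\times L}$ with the following properties. It has the same singular values as $S$, all its entries are within $o(1)$ of $\{\pm1\}$, and every $X$ of rank at most $\beta n$ satisfies*
$$\sum_{i,j}|X_{ij}-Y_{ij}|\ge(1/4-o(1))nL.$$

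*Proof.* Let $H$ be an $n\times n$ Hadamard matrix, and put
$$Q=\frac1nH\operatorname{diag}\big(\sigma_i(S)/\sqrt L\big)H^\top.$$
Each row of $Q-I$ has squared norm $n^{-1}\sum_i(\sigma_i(S)/\sqrt L-1)^2\le\delta_n^2$.

Let $R\in\{\pm1\}^{n\times L}$ be uniformly random. With probability $1-o(1)$, the following three events hold.

(a) Every entry of $(Q-I)R$ is $O(\delta_n\sqrt{\log n})=o(1)$. This follows from Hoeffding's inequality and a union bound over the $n^5$ entries.

(b) $\|RR^\top/L-I\|_F\le n^{-3/4}$. Indeed, the expected square of the left side is at most $n^2/L=n^{-2}$.

(c) For every $X$ of rank at most $\beta n$, the matrix $\operatorname{sign}X$ differs from $R$ in at least $nL/4$ entries.

For (c) we use the counting argument of Alon et al. (1985). By Warren's theorem (Warren, 1968; see Alon, 1995), $m$ real polynomials of degree at most $2$ in $\nu\le m$ variables take at most $(16em/\nu)^\nu$ sign vectors in $\{-1,0,1\}^m$.

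The $m=nL$ entries of $X$ are such polynomials in $\nu=\lfloor\beta n\rfloor(n+L)\le2\beta m$ variables. For small $\beta$, there are thus at most $e^{m/16}$ sign vectors. By Hoeffding's inequality, each agrees with $R$ in more than $3m/4$ entries with probability at most $e^{-m/8}$. A union bound proves (c).

Fix an $R$ for which all three events hold. Set
$$R_0=(RR^\top/L)^{-1/2}R,\qquad Y=QR_0.$$
Then $YY^\top=LQ^2$, so $Y$ has the singular values of $S$.

By (b), the columns of $R_0-R$ have norm $O(n^{-1/4})$. The rows of $Q$ have norm at most $2$. Together with (a), this shows that every entry of
$$Y-R=(Q-I)R+Q(R_0-R)$$
is $o(1)$. Finally, $|X_{ij}-R_{ij}|\ge1$ wherever the signs differ, so (c) gives the last assertion. ∎

**The two heads.** For a matrix $X$, let $\widetilde X=\begin{pmatrix}X&-X\\-X&X\end{pmatrix}$. Define
$$K^{(1)}=\cosh(1)+\sinh(1)\widetilde S,\qquad K^{(2)}=\cosh(1)+\sinh(1)\widetilde Y.$$
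Both are positive for large $n$, and their logarithms are entrywise within $o(1)$ of $\{\pm1\}$. For a common, sufficiently large $\Lambda$, both matrices
$$\begin{pmatrix}\Lambda I&\log K^{(a)}\\(\log K^{(a)})^\top&\Lambda I\end{pmatrix},\qquad a=1,2,$$
are positive definite. Each is therefore the matrix of scaled inner products $x^\top y/\sqrt d$ of linearly independent vectors in dimension $d=2n+2L$. We take these vectors as the queries and keys.

**Item (i).** The matrices $\widetilde S$ and $\widetilde Y$ have equal singular values and zero row and column sums. Hence $\widetilde Y=O_1\widetilde SO_2^\top$ for orthogonal matrices $O_1,O_2$ that fix the all-ones vectors. It follows that $K^{(2)}=O_1K^{(1)}O_2^\top$. All row sums of both kernels equal $2L\cosh1$, so the attention matrices are related in the same way.

The query–query and key–key blocks of each kernel Gram matrix have the form $(e^\Lambda-1)I+\mathbf 1\mathbf 1^\top$. The two Gram matrices are therefore conjugate under $O_1\oplus O_2$. This matrix commutes with the diagonal matrix of token weights, so the two operators $\Sigma$ have the same spectrum.

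**Item (ii).** Take
$$\widehat K=\cosh(1)+\sinh(1)\begin{pmatrix}S^+&-S^-\\-S^-&S^+\end{pmatrix}.$$
Its rank is at most $4r+1$. Since the token vectors are linearly independent, any factorization of $\widehat K$ is realized by a linear feature map. Moreover, $\widehat K\ge K^{(1)}\ge1/e$, and every row of $\widehat K-K^{(1)}$ has average $O(\delta_n^2)$. The argument for Theorem 1(i) now gives both error bounds.

**Item (iii).** The second attention matrix is $A^{(2)}=(1+\tanh(1)\widetilde Y)/(2L)$. Suppose that $\widehat A$ has rank at most $\beta n-1$. Then $X=(2L\widehat A-1)/\tanh1$ has rank at most $\beta n$. Applying Lemma 9 to each of its four blocks, with the appropriate sign, gives
$$\frac1{2n}\sum_i\|A^{(2)}_i-\widehat A_i\|_1=\frac{\tanh1}{4nL}\sum_{i,j}|X_{ij}-\widetilde Y_{ij}|\ge\frac{\tanh1}4-o(1).$$
Since $\tanh(1)/4>0.19$, this exceeds $1/6$ for large $n$. Choosing $c$ small enough for both (ii) and (iii) completes the proof. ∎
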